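\documentclass{article}

\usepackage{fullpage}
\usepackage{charter}
\usepackage[american]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}

\title{Feasibility of Sporadic Real-Time Tasks on Unrelated Multiprocessors:\\
A Polynomial-Time Test with Constant Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential sporadic tasks with arbitrary deadlines on $m$ \emph{unrelated} processors, with free preemption and migration. A system is \emph{feasible} if every legal arrival pattern has a schedule that meets all deadlines. Our main result is a polynomial-time feasibility test with constant speedup: it concludes either that the system is infeasible, or that it is feasible on processors $40$ times as fast. No test that certifies an online scheduler can have a constant speedup. Indeed, we show that the speed needed to schedule all feasible systems is $\Theta(\log\log m)$ for deterministic online schedulers and $\Theta(\log m/\log\log m)$ for partitioned ones. Both bounds are attained by \emph{predictable} schedulers that can be built in polynomial time.
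\end{abstract}

\sloppy

\section{Introduction}\label{sec:intro}

A \emph{sporadic task} $\tau_i=(C_i,D_i,T_i)$ releases jobs at unknown instants that are at least $T_i$ apart. Each job needs at most $C_i$ units of execution within $D_i$ time units of its release. Deadlines are \emph{implicit} if $D_i=T_i$, \emph{constrained} if $D_i\le T_i$, and \emph{arbitrary} if no relation is assumed. On an \emph{unrelated} platform, task $\tau_i$ progresses on processor $\pi_j$ at a rate $s_{i,j}$ that may depend on both $i$ and $j$. We assume that
\begin{itemize}
\item jobs can be preempted and migrated at any instant, at no cost;
\item a task never occupies two processors at once.
\end{itemize}

Three kinds of schedulers will be compared, from the weakest to the strongest:
\begin{description}
\item[Partitioned schedulers] All the jobs of a task run on one processor, chosen at design time.
\item[Online schedulers] Jobs may run anywhere. The scheduler knows the tasks and the past releases, but not the future ones.
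\item[Clairvoyant schedulers] The whole arrival pattern is known in advance.
\end{description}

A system is \emph{feasible} if a clairvoyant scheduler can always meet its deadlines. Deciding feasibility is coNP-hard even on one processor~\cite{ER}. Efficient tests are therefore measured by their \emph{speedup}: a test has speedup $\sigma$ if it accepts every feasible system, and every system it accepts is feasible on processors $\sigma$ times as fast. The difficulty is that there are infinitely many arrival patterns, and that on an unrelated platform different patterns may call for very different placements of the same task.

\paragraph*{Related work.}
Cucu-Grosjean and Goossens~\cite{CG}, extending Ha and Liu~\cite{HL}, proved that work-conserving Fixed-Job Priority (FJP) schedulers are predictable on unrelated platforms. They proposed this as a basis for efficient tests for periodic and sporadic tasks. Their theorem removes the uncertainty about execution times. The uncertainty about arrivals remains.

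For implicit deadlines, feasibility on unrelated platforms is a linear program in the utilizations~\cite{Baruah}. For general deadlines on \emph{identical} processors, Bonifaci, Marchetti-Spaccamela and Stiller~\cite{BMS} gave a polynomial-time test with speedup $2-1/m+\varepsilon$, which certifies global Earliest Deadline First (EDF). An exact test for identical processors and integer releases, of very high complexity, is given in~\cite{BM}.

The closest work is that of Marchetti-Spaccamela, Rutten, van der Ster and Wiese~\cite{MRSW}. They partition arbitrary-deadline tasks on unrelated processors with a constant speedup \emph{relative to the best partition}. A system rejected by their algorithm may still be feasible. For a single, explicitly given set of jobs, migration can be removed at a constant cost in speed~\cite{DK}, but the resulting assignment depends on the job set. To our knowledge, no polynomial-time feasibility test with constant speedup was known for unrelated platforms, even for constrained deadlines.

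Fisher, Goossens and Baruah~\cite{FGB} showed that some feasible sporadic systems on identical processors have no online scheduler at unit speed. On such platforms speed $2-1/m$ is enough~\cite{PSTW}. On unrelated machines, Anand et al.~\cite{Anand} proved a lower bound against any constant speed for the related objective of maximum weighted flow time. Their adversary is not bound to a task system known in advance.

\paragraph*{This research.}
We obtain the following results for unrelated platforms and arbitrary deadlines.
\begin{enumerate}
\item Feasibility has a polynomial-time test with speedup $40$ (Theorem~\ref{th:main}). The reason is that, for constrained deadlines, one explicit periodic pattern is a worst case up to a constant factor in speed (Corollary~\ref{cor:worst}).
\item Every system accepted by the test has a predictable online scheduler at speed $O(\log\log m)$, in which no job migrates. It also has a partition at speed $O(\log m/\log\log m)$ (Theorem~\ref{th:upper}).
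\item Both orders of growth are optimal, the first one among deterministic schedulers. This holds even with constrained deadlines, rates in $\{0,1\}$, and two eligible processors per task (Theorem~\ref{th:lower}).
\end{enumerate}
By the third result, the first one cannot be reached by analyzing EDF, a partitioning algorithm, or any other online scheduler. Our proof builds a clairvoyant schedule instead, by a monotone fixed-point argument.

\paragraph*{Organization.}
Section~\ref{sec:model} gives the model. Section~\ref{sec:lower} shows the limits of tests that certify a scheduler. Section~\ref{sec:feas} proves the main result, and Section~\ref{sec:sched} constructs the predictable schedulers.

\section{Model and definitions}\label{sec:model}

A \emph{system} consists of tasks $\tau_1,\ldots,\tau_n$ with positive rational parameters, processors $\pi_1,\ldots,\pi_m$, and rational rates $s_{i,j}\ge0$. All numbers are written in binary. Processor $\pi_j$ is \emph{eligible} for $\tau_i$ if $s_{i,j}>0$. We write $c_{i,j}\equals C_i/s_{i,j}$, with $c_{i,j}=\infty$ if $s_{i,j}=0$ and with $0\cdot\infty=0$. Running \emph{at speed $\sigma$} multiplies all the rates by $\sigma$. The default speed is $1$. Time is continuous, and logarithms are in base $2$.

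\begin{definition}[Feasibility]
An \emph{arrival pattern} gives each task $\tau_i$ a set of release times in $[0,\infty)$ that are at least $T_i$ apart. The \emph{window} of a job of $\tau_i$ released at $t$ is $[t,t+D_i)$. A system is \emph{feasible at speed $\sigma$} if every arrival pattern has a schedule at speed $\sigma$ that gives each job of each task $\tau_i$ its $C_i$ units of execution within its window.
\end{definition}

\begin{definition}[Online scheduler]
An \emph{online scheduler} for a system is a deterministic rule whose schedule on $[0,t)$ depends only on the jobs released in $[0,t)$, for every $t$. The rule may depend on the system in any way.
\end{definition}

\begin{definition}[Predictability, after~\cite{HL,CG}]
A scheduler is \emph{predictable} if, the release times being fixed, lowering execution requirements never delays the start or the completion of a job.
\end{definition}

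Except when predictability is discussed, every job of $\tau_i$ requires exactly $C_i$ units. We use two standard facts.
\begin{description}
\item[Demand criterion] Jobs can be scheduled on one processor if and only if, for every interval, the jobs whose windows lie in the interval need no more time than its length. In that case EDF schedules them~\cite{Horn}.
\item[Speeds add] If two sets of tasks on the same platform are feasible at speeds $\sigma_1$ and $\sigma_2$, their union is feasible at speed $\sigma_1+\sigma_2$. To see this, cut time at all releases and deadlines. In each piece, run compressed copies of the two schedules one after the other.
\end{description}

A \emph{dyadic interval} has the form $[k2^e,(k+1)2^e)$, where $k\ge0$ and $e$ are integers. Two dyadic intervals are either disjoint or nested.

\section{Limits of scheduler-based tests}\label{sec:lower}

In the following system each task has a home processor, and a spare processor that it can afford to use only rarely. A clairvoyant scheduler uses the spare when a much rarer task is released nearby in time. An online scheduler learns of that release too late.

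\paragraph{Counter-example.}
Fix an integer $h\ge1$ and let
\[
K\equals 2^h,\qquad B\equals 32K^4,\qquad P_k\equals B^{k+1}\quad(0\le k\le K),\qquad R\equals P_K/K^2 .
\]
A \emph{type} is a dyadic interval $z=[\alpha,\beta)\subseteq[0,K)$ of length $|z|\ge1$. There are $2K-1$ types, of total length $(h+1)K$. The system consists of $R$ \emph{copies}. Copy $r\in\{1,\ldots,R\}$ has time unit $\lambda_r\equals B^r$. For each type $z=[\alpha,\beta)$ it contains a task $(z,r)$ with
\[
C=\lambda_r|z|/4,\qquad D=\lambda_r|z|,\qquad T=\lambda_rP_\alpha .
\]
Each copy has its own \emph{home} processor. For each type $z=[\alpha,\beta)$, we divide the copies into groups of size $P_\beta/K^2$ and give each group one \emph{spare} processor of type $z$. Task $(z,r)$ has rate $1$ on the home of copy $r$ and on the type-$z$ spare of its group, and rate $0$ elsewhere.

There are $RK^2/P_\beta$ spares of type $[\alpha,\beta)$. Since $P_\beta\ge B^2$, the number of processors is at most $R+2K^3R/B^2\le 2R\le B^{K+1}$.

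\begin{lem}\label{lem:example}
This system is feasible.
\end{lem}
\begin{proof}
Fix an arrival pattern. Consider a job of task $([\alpha,\beta),r)$. A \emph{witness} for it is a job of a task $([\alpha',\beta'),r)$ with $\alpha'\ge\beta$, whose release time differs from its own by at most $K\lambda_r$. A job that has a witness runs on its spare, and the other jobs run at home. We check the demand criterion for an interval of length $L$.

\emph{Home processors.} Consider the jobs kept at home in copy $r$ that are released in some interval of length at most $K\lambda_r$. Their types are distinct, because the periods exceed $K\lambda_r$. None is a witness for another, so their types pairwise intersect. Their types therefore have distinct lengths, which are powers of two. If $L\le K\lambda_r$, the demand is thus at most $2L/4$. If $L>K\lambda_r$, we cover the interval by at most $2L/(K\lambda_r)$ pieces of length $K\lambda_r$. The jobs released in each piece need at most $K\lambda_r/2$, so the demand is at most $L$.

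\emph{Spare processors.} Consider a spare of type $z=[\alpha,\beta)$ and a copy $r$ in its group. A job is a witness for at most one job of $(z,r)$, since the period of $(z,r)$ exceeds $2K\lambda_r$. The relevant witnesses are released in an interval of length $L+2K\lambda_r$, by fewer than $2K$ tasks of period at least $\lambda_rP_\beta$. The demand of copy $r$ is therefore at most
\[
\frac{\lambda_r|z|}{4}\cdot 2K\left(\frac{L}{\lambda_rP_\beta}+2\right)\le\frac{K^2L}{2P_\beta}+K\lambda_r|z| .
\]
Only the copies with $\lambda_r|z|\le L$ contribute. The one with the largest $r$ contributes at most $L/4$, because its windows are disjoint and $C=D/4$. For the others we use the displayed bound. The first terms sum to at most $L/2$, and the second terms to at most $KL/(B-1)\le L/4$.
\end{proof}

\begin{theorem}\label{th:lower}
For every large $m$ there is a feasible constrained-deadline system on $m$ processors, with rates in $\{0,1\}$ and two eligible processors per task, for which
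\begin{enumerate}
\item every online scheduler needs speed at least $(\frac18-o(1))\log\log m$, even if it migrates jobs;
\item every partitioned scheduler needs speed $\Omega(\log m/\log\log m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the largest $h$ with $B^{K+1}\le m$, and pad the counter-example with processors that no task can use. Since $\log B^{K+1}=(K+1)(4h+5)$, we have $K=\Theta(\log m/\log\log m)$ and $h=(1-o(1))\log\log m$.

\emph{Online schedulers.} Suppose that an online scheduler meets all deadlines at a speed $\sigma\le(h+1)/8$. Let $X\equals K\lambda_R$. The adversary plays in all the copies at once. In copy $r$, with $\lambda=\lambda_r$, it starts an \emph{episode} at every multiple $t$ of $\lambda B$ in $[0,X)$. An episode begins with stage $0$. At stage $k$ the adversary releases, at time $t+k\lambda$, one job of each type with $\alpha=k$. At time $t+(k+1)\lambda$ it inspects the jobs of the episode with $\beta=k+1$, which are now complete.
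\begin{itemize}
\item If one of them received at least half of its execution on its spare, the episode ends. It is said to be \emph{charged} at stage $k$.
\item Otherwise, if an earlier episode of this copy reached stage $k+1$ and started less than $\lambda P_{k+1}$ before $t$, the episode ends without charge.
\item Otherwise, if $k+1<K$, the episode goes on to stage $k+1$.
\end{itemize}
The episodes of a copy that reach stage $k$ start at least $\lambda P_k$ apart, so the arrival pattern is legal. All the windows end by time $2X$.

An episode that reaches stage $K-1$ is charged at that stage. If it were not, each of its $2K-1$ jobs would have received more than half of its execution at home. The home processor would then have done more than $(h+1)K\lambda/8\ge\sigma K\lambda$ units of work in time $K\lambda$.

In a given copy, let $n_k$ be the number of episodes that reach stage $k$, with $n_K=0$, and let $g_k$ be the number charged at stage $k$. Consider an episode that reaches stage $k$ and is not charged there. It starts in $[t',t'+\lambda P_{k+1})$, where $t'$ is the start of an episode, possibly itself, that reaches stage $k+1$. At most $B$ episodes that reach stage $k$ start in such an interval. Hence $n_k\le g_k+Bn_{k+1}$. As $n_0\ge X/(\lambda B)$, we obtain
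\[
X\le\lambda\sum_{k=0}^{K-1}P_kg_k .
\]
Give the price $P_{\beta-1}=P_\beta/B$ to each unit of work done on a spare of type $[\alpha,\beta)$. A charge at stage $k$ accounts for at least $\lambda/8$ units of price $P_k$. Over all the copies, the total price is therefore at least $RX/8$. On the other hand, each spare does at most $2X\sigma$ units of work, so the total price is at most
\[
\sum_{[\alpha,\beta)}\frac{RK^2}{P_\beta}\cdot\frac{P_\beta}{B}\cdot2X\sigma<\frac{4K^3RX\sigma}{B}=\frac{RX\sigma}{8K}.
\]
Thus $\sigma>K$, which contradicts $\sigma\le(h+1)/8$.

\emph{Partitioned schedulers.} Consider the $RK$ tasks whose type has length $1$, in a partition that is valid at speed $\sigma$. A home processor holds at most $4\sigma$ of them, since they can be released together. A spare of type $[k,k+1)$ holds at most $4\sigma P_k$ of them, since each has utilization $1/(4P_k)$. Hence
\[
RK\le4\sigma R+\sum_{k=0}^{K-1}\frac{RK^2}{P_{k+1}}\,4\sigma P_k=4\sigma R\left(1+\frac{K^3}{B}\right)\le8\sigma R ,
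\]
and $\sigma\ge K/8$.
\end{proof}

\section{Feasibility}\label{sec:feas}

This section proves the main result. Deadlines are assumed to be constrained until Lemma~\ref{lem:long}.

\paragraph{Classes, levels and slots.}
Let $d_i$ and $p_i$ be the least numbers of the form $2^e$, $e\in\mathbb{Z}$, with $d_i\ge D_i$ and $p_i\ge T_i$. We say that $\tau_i$ has \emph{class} $d_i$, \emph{level} $v_i\equals1+\log(p_i/d_i)\ge1$, and \emph{weight} $w_{i,j}\equals c_{i,j}/d_i$ on $\pi_j$. Let $V$ be an integer at least as large as every level. Our algorithms take $V=\max_iv_i$, which is polynomial in the input size. In the \emph{harmonic pattern}, each task $\tau_i$ releases jobs at $0,p_i,2p_i,\ldots$ This pattern is legal.

The \emph{slots} of class $d$ are the dyadic intervals of length $d/4$. A job \emph{belongs} to the first slot of its class that begins at or after its release. This slot lies in the job's window, because $d_i/2<D_i$. The jobs of $\tau_i$ that belong to $2^{v_i}$ consecutive slots are released in an interval of length $2^{v_i}d_i/4=p_i/2<T_i$, so there is at most one of them. Consequently,
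\begin{equation}\label{eq:count}
\text{at most $N2^{-v_i}+1$ jobs of $\tau_i$ belong to any $N$ consecutive slots.}
\end{equation}

The test looks for one placement of each task for each level $u$. This placement is meant for the situation in which all the tasks of the same class and of level at most $u$ are released together. Let $f_u\equals2^{-u}$ for $u<V$, and $f_V\equals2^{1-V}$.

\begin{definition}[Tables]\label{def:tables}
A \emph{placement} of $\tau_i$ is a probability vector on the processors, supported on $\{j\mid w_{i,j}\le3\}$. A family of \emph{tables} consists of a placement $x_i^u$ for every task $\tau_i$ and every $u$ with $v_i\le u\le V$. For each class $d$, let
\[
\ell_{d,u}(j)\equals\sum_{i:\,d_i=d,\ v_i\le u}w_{i,j}\,x^u_{i,j}\quad(0\le u\le V),
\qquad
b_d(j)\equals\sum_{u=1}^Vf_u\,\ell_{d,u}(j).
\]
The tables have \emph{capacity} $\kappa$ if
\begin{equation}\label{eq:lp}
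\ell_{d,u}(j)\le\kappa\quad\text{for all }d,u,j,
\qquad\text{and}\qquad
\sum_db_d(j)\le\kappa\quad\text{for all }j .
\end{equation}
\end{definition}

Note that $\ell_{d,0}=0$. The existence of tables of capacity $\kappa$ is a linear program of polynomial size. The next proof ends with the filtering step of Lin and Vitter~\cite{LV}.

\begin{lem}\label{lem:necessary}
If the harmonic pattern can be scheduled at unit speed, then tables of capacity $3/2$ exist.
\end{lem}
\begin{proof}
Fix such a schedule and let $H\equals2^V\max_id_i$. For a class $d$, cut $[0,H)$ into the intervals $[kd,(k+1)d)$. Label each interval with the largest $u\le V$ such that $2^{u-1}$ divides $k$. A fraction $f_u$ of the intervals have label $u$. A task of class $d$ releases a job at the start of an interval of label $u$ exactly when $v_i\le u$, and this job runs entirely inside the interval.

Let $y^u_{i,j}$ be the fraction of that job executed on $\pi_j$, averaged over the intervals of label $u$. Each $y^u_i$ is a probability vector. A processor supplies at most $d$ time units in each interval, and at most $H$ time units in $[0,H)$. Hence $y$ satisfies both inequalities of~\eqref{eq:lp} with $\kappa=1$.

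A job of class $d$ runs for at most $d$ time units, so $\sum_jw_{i,j}y^u_{i,j}\le1$. The processors with $w_{i,j}>3$ therefore carry at most a third of the mass of $y_i^u$. Delete this mass and renormalize. Each remaining entry grows by a factor of at most $3/2$.
\end{proof}

We now show that tables suffice for \emph{every} arrival pattern. The first step reduces scheduling to the choice of a placement for each job.

\begin{definition}[Dispatch and congestion]
A \emph{dispatch} gives each job $J$ of an arrival pattern a placement $q_J$ of its task $\tau_i$. The job then puts weight $w_{i,j}q_{J,j}$ on $\pi_j$. A dyadic interval $I$ with $|I|\ge d/4$ consists of $N_d(I)\equals4|I|/d$ slots of class $d$. Let $W_d(I,j)$ be the weight put on $\pi_j$ by the class-$d$ jobs that belong to these slots. The \emph{congestion} of the dispatch is
\[
\Gamma\equals\sup_{I,j}\ \sum_{d\le4|I|}\frac{W_d(I,j)}{N_d(I)} .
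\]
\end{definition}

Congestion is subadditive over disjoint sets of tasks. Moreover, for a fixed $I$ the numbers $N_d(I)$ are distinct powers of two. Writing $N=N_d(I)$, we therefore have, for nonnegative $\gamma_d(j)$ and $e(N)$,
\begin{equation}\label{eq:account}
W_d(I,j)\le N\gamma_d(j)+e(N)\ \text{ for all }d,I,j
\quad\Longrightarrow\quad
\Gamma\le\max_j\sum_d\gamma_d(j)+\sum_{r\ge0}\frac{e(2^r)}{2^r}.
\end{equation}

\begin{lem}\label{lem:run}
An arrival pattern that has a dispatch of congestion $\Gamma$ can be scheduled at any speed $\sigma\ge12+4\Gamma$.
\end{lem}
\begin{proof}
Job $J$ is to execute the fraction $q_{J,j}$ of its requirement on $\pi_j$. Give priority to smaller classes, and break ties by task index and then by release time. At each instant, go through the unfinished jobs whose slot has begun, in order of priority. Each job takes the first free processor on which it still has work to do, if there is one. For the analysis, discard any job that is unfinished at the end of its slot. We show that this never happens.

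Suppose that $J$, of class $d$ and slot $I$, still has work to do on $\pi_j$ at the end of $I$. At each instant of $I$, either $J$ is running, or $\pi_j$ is running a job of higher priority. The first case lasts less than $3d/\sigma=12|I|/\sigma$ in total. In the second case, the slot of the other job meets $I$ and is not longer than $I$, so it is contained in $I$. This case lasts at most
\[
\frac1\sigma\sum_{d'\le4|I|}d'\,W_{d'}(I,j)\le\frac{4\Gamma|I|}{\sigma}.
\]
Hence $\sigma<12+4\Gamma$, a contradiction. Two jobs of one task have disjoint slots, so no task runs in parallel with itself.
\end{proof}

The next lemma is the core of the proof. It starts from the placements of level $V$ and halves time repeatedly. At each halving, the tasks that have jobs in both halves need one more placement, which is taken from the table of the next lower level. Each processor would like to receive this new load in the half that inherits little of its old load. These wishes depend on each other, but they do so monotonically, and so they can all be granted.

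\begin{lem}\label{lem:split}
If tables of capacity $\kappa$ exist, then every arrival pattern has a dispatch of congestion at most $9\kappa/2$.
\end{lem}
\begin{proof}
We treat each class $d$ separately and write $\ell_u$ for $\ell_{d,u}$. A \emph{$u$-block} is a dyadic interval made of $2^u$ slots. Each task $\tau_i$ has at most one job in each $v_i$-block. By adding dummy jobs, we may assume that it has exactly one.

For a block $I$, let $Q(I)$ be the set of tasks of the class that have a job in $I$. For $u=V,V-1,\ldots,0$ and each $u$-block $I$, we construct placements $\psi^I_i$, $i\in Q(I)$, such that
\begin{equation}\label{eq:inv}
\Lambda_I(j)\equals\sum_{i\in Q(I)}w_{i,j}\psi^I_{i,j}\le2\kappa\qquad\text{for all }j.
\end{equation}
For a $V$-block we take $\psi^I_i=x^V_i$.

Let $I$ be a $(u+1)$-block that satisfies~\eqref{eq:inv}, and let $I'$ and $I''$ be its halves. A task of level at most $u$ has jobs in both halves. A task of $Q(I)$ of level greater than $u$ has exactly one job in $I$. For a set $L$ of processors and $i\in Q(I)$, define
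\[
\theta_i(L)\equals
\begin{cases}
\sum_{j\in L}x^u_{i,j}&\text{if }v_i\le u,\\
1&\text{if }v_i>u\text{ and }i\in Q(I'),\\
0&\text{if }v_i>u\text{ and }i\in Q(I''),
\end{cases}
\qquad
\mu_j(L)\equals\sum_{i\in Q(I)}\theta_i(L)\,w_{i,j}\psi^I_{i,j}.
\]
The map $L\mapsto\{j\mid\mu_j(L)>\kappa\}$ is monotone for inclusion. Iterating it from the empty set yields a set $L$ such that
\[
j\in L\iff\mu_j(L)>\kappa .
\]
We fix this $L$ and write $\theta_i$ and $\mu_j$. A task of level greater than $u$ keeps the placement $\psi^I_i$ in the half that contains its job. For a task of level at most $u$ we set
\[
\psi^{I'}_{i,j}\equals\theta_i\,\psi^I_{i,j}+x^u_{i,j}\mathbf{1}_{j\notin L},
\qquad
\psi^{I''}_{i,j}\equals(1-\theta_i)\,\psi^I_{i,j}+x^u_{i,j}\mathbf{1}_{j\in L}.
\]
Both vectors have total mass $1$ by the definition of $\theta_i$, so they are placements. The new loads are
\[
\Lambda_{I'}(j)=\mu_j+\ell_u(j)\mathbf{1}_{j\notin L},
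\qquad
\Lambda_{I''}(j)=\Lambda_I(j)-\mu_j+\ell_u(j)\mathbf{1}_{j\in L}.
\]
We have $0\le\mu_j\le\Lambda_I(j)\le2\kappa$, and there are two cases:
\begin{enumerate}
\item $j\in L$: then $\Lambda_{I'}(j)=\mu_j\le2\kappa$. Since $\mu_j>\kappa$, also $\Lambda_{I''}(j)\le2\kappa-\kappa+\kappa$.
\item $j\notin L$: then $\mu_j\le\kappa$, so $\Lambda_{I'}(j)\le2\kappa$. Also $\Lambda_{I''}(j)\le\Lambda_I(j)\le2\kappa$.
\end{enumerate}
Thus both halves satisfy~\eqref{eq:inv}. Furthermore,
\begin{equation}\label{eq:cons}
\Lambda_{I'}(j)+\Lambda_{I''}(j)=\Lambda_I(j)+\ell_u(j).
\end{equation}

A $0$-block is a slot. We give the job of $\tau_i$ that belongs to slot $I$ the placement $\psi^I_i$. Now let $I$ be an $r$-block and $N=2^r$. If $r\le V$, then $I$ contains $2^{r-u-1}$ blocks of $2^{u+1}$ slots for each $u<r$. Summing~\eqref{eq:cons} over all these blocks gives
\[
W_d(I,j)=\Lambda_I(j)+\frac N2\sum_{u<r}2^{-u}\ell_u(j)\le2\kappa+\frac N2\,b_d(j).
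\]
For $r=V$ we have $\Lambda_I(j)=\ell_V(j)=\frac N2f_V\ell_V(j)$, so that $W_d(I,j)=\frac N2b_d(j)$. This equality extends to $r>V$ by addition. Removing the dummy jobs can only decrease the weights. By~\eqref{eq:account}, $\Gamma\le\kappa/2+4\kappa$.
\end{proof}

It remains to handle the tasks whose deadline exceeds their period. This is the usual utilization argument~\cite{LL,Baruah}.

\begin{lem}\label{lem:long}
Consider a set of tasks with $D_i>T_i$, and the linear program that asks for probability vectors $y_i$ such that
\begin{equation}\label{eq:util}
\sum_j\frac{c_{i,j}\,y_{i,j}}{T_i}\le1\quad\text{for all }i,
\qquad
\sum_i\frac{c_{i,j}\,y_{i,j}}{T_i}\le1\quad\text{for all }j,
\end{equation}
where $y_{i,j}=0$ if $c_{i,j}=\infty$. If the tasks are feasible, then~\eqref{eq:util} has a solution. If~\eqref{eq:util} has a solution, then the tasks are feasible even with each $D_i$ lowered to $T_i$.
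\end{lem}
\begin{proof}
Release each $\tau_i$ at the multiples of $T_i$ in $[0,X)$, and take a valid schedule. Let $y_{i,j}$ be the average fraction of a job of $\tau_i$ executed on $\pi_j$. Task $\tau_i$ has at least $X/T_i$ jobs, and each task and each processor is active for at most $X+\max_iD_i$ time units. Both sums in~\eqref{eq:util} are therefore at most $1+\max_iD_i/X$. A limit point as $X\to\infty$ is a solution.

Conversely, take any arrival pattern, lower the deadlines, and cut time at all releases and deadlines. The matrix $(c_{i,j}y_{i,j}/T_i)$ has row and column sums at most $1$. By the Birkhoff--von Neumann theorem, it is a convex combination of partial matchings between tasks and processors. Run this combination in each piece of time, idling when the matched task has no job. Within its window, each job of $\tau_i$ then executes the fraction $y_{i,j}$ of its requirement on $\pi_j$.
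\end{proof}

\begin{theorem}\label{th:main}
There is a polynomial-time test for arbitrary-deadline sporadic systems on unrelated platforms that accepts every feasible system, and such that every accepted system is feasible at speed $40$.
\end{theorem}
\begin{proof}
The test accepts if the tasks with $D_i\le T_i$ have tables of capacity $3/2$, and~\eqref{eq:util} has a solution for the other tasks. These are two linear programs of polynomial size. A feasible system is accepted by Lemmas~\ref{lem:necessary} and~\ref{lem:long}.

If the system is accepted, Lemmas~\ref{lem:run} and~\ref{lem:split} show that the tasks with $D_i\le T_i$ are feasible at speed $12+4\cdot\frac92\cdot\frac32=39$. The other tasks are feasible at speed $1$ by Lemma~\ref{lem:long}, and speeds add.
\end{proof}

For constrained deadlines, the proof used only one arrival pattern to obtain the tables. This gives the following statement.

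\begin{corollary}\label{cor:worst}
If the harmonic pattern of a constrained-deadline system on an unrelated platform can be scheduled at unit speed, then every arrival pattern can be scheduled at speed $39$.
\end{corollary}

\section{Predictable schedulers}\label{sec:sched}

The dispatch of Lemma~\ref{lem:split} looks into the future. We now use the same tables to match the two bounds of Theorem~\ref{th:lower}. Tables are \emph{integral} if each $x_i^u$ is concentrated on one processor, whose index we denote by $\varphi_u(i)$. The following rounding argument is standard. It goes back to Karp et al.~\cite{Karp}, and similar rounding is used in~\cite{MRSW}.

\begin{lem}\label{lem:round}
If tables of capacity $\kappa$ exist, then integral tables of capacity $\kappa+6$ can be found in polynomial time.
\end{lem}
\begin{proof}
Call the inequalities~\eqref{eq:lp} \emph{rows}, and let $a_{\rho,e}$ be the coefficient of variable $x_e$ in row $\rho$. Each variable occurs in two rows, with coefficients at most $3$.

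Compute a vertex of the linear program, and fix for good the variables that equal $0$ or $1$. Let $F$ be the set of the other variables, and suppose that it is not empty. Let $g$ be the number of equations $\sum_jx^u_{i,j}=1$ that involve $F$, and let $\mathcal R$ be the current set of rows. Each of these equations contains at least two variables of $F$, so $|F|>g$. Since we are at a vertex, $|F|\le g+|\mathcal R|$. Thus $\mathcal R$ is not empty, and
\[
\sum_{\rho\in\mathcal R}\sum_{e\in F}a_{\rho,e}(1-x_e)\le6(|F|-g)\le6|\mathcal R| .
\]
Some row therefore has $\sum_{e\in F}a_{\rho,e}(1-x_e)\le6$. Whatever values in $[0,1]$ the variables of $F$ take later, its left-hand side stays at most $\kappa+6$. Delete this row and repeat. Each round deletes a row, so $F$ becomes empty after polynomially many rounds.
\end{proof}

In the next three lemmas, deadlines are constrained and integral tables of capacity $\kappa$ are fixed. Every job is sent to a single processor. Let $K$ now denote the least power of two with $K\ge\max\{4,\log m\}$. We first show that only $K$ levels of each class need any care.

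For a class $d$, let $a_d$ be the least $a$ such that $\sum_{u\le a}\ell_{d,u}(j)>\kappa$ for some $j$, with $a_d=\infty$ if there is none. A task $\tau_i$ of class $d$ is \emph{critical} if $a_d\le v_i<a_d+K$.

\begin{lem}\label{lem:noncritical}
The tasks that are not critical have a partition whose congestion is at most $6\kappa$ on every arrival pattern.
\end{lem}
\begin{proof}
Send a task with $v_i<a_d$ to $\varphi_{v_i}(i)$. By~\eqref{eq:count}, these tasks give
\[
W_d(I,j)\le\sum_{u<a_d}\ell_{d,u}(j)(N2^{-u}+1)\le Nb_d(j)+\kappa ,
\]
so their congestion is at most $3\kappa$ by~\eqref{eq:account}.

Send a task with $v_i\ge a_d+K$ to $\varphi_V(i)$. As $2^K\ge m$, these tasks give $W_d(I,j)\le\kappa(N2^{-a_d}/m+1)$. By the definition of $a_d$, we have $\kappa2^{-a_d}\le\sum_jb_d(j)$. Summing over $d$ gives $\sum_d2^{-a_d}\le m$. Their congestion is therefore also at most $3\kappa$.
\end{proof}

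\begin{lem}\label{lem:partition}
The critical tasks have a partition whose congestion is $O(\kappa K/\log K)$ on every arrival pattern.
\end{lem}
\begin{proof}
Let $g\equals\lceil(\log K)/2\rceil$. Cut the levels $u\le V$ with $a_d\le u<a_d+K$ into at most $\lceil K/g\rceil$ runs of at most $g$ consecutive levels. Send $\tau_i$ to $\varphi_u(i)$, where $u$ is the last level of the run that contains $v_i$. Since $v_i\ge u-g+1$, statement~\eqref{eq:count} gives
\[
W_d(I,j)\le2^{g-1}Nb_d(j)+\kappa\lceil K/g\rceil .
\]
By~\eqref{eq:account}, the congestion is at most $\kappa\sqrt K+2\kappa\lceil K/g\rceil$.
\end{proof}

\begin{lem}\label{lem:online}
The critical tasks have a dispatching rule whose congestion is $O(\kappa\log K)$ on every arrival pattern. The processor chosen for a job depends only on its task and on the set of tasks of its class that have a job in the same slot.
\end{lem}
\begin{proof}
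Send a critical task of level at most $2\log K$ to $\varphi_{v_i}(i)$. These tasks give $W_d(I,j)\le Nb_d(j)+2\kappa\log K$, and hence congestion at most $\kappa(1+4\log K)$.

Now fix a class $d$ and consider only its remaining critical tasks. Let $a$ and $z$ be their smallest and largest levels, so that $2^a\ge K^2$ and $z-a<K$. In each slot, the jobs make \emph{claims}. A claim of level $u$ by a job of $\tau_i$ lies on processor $j=\varphi_u(i)$ and has weight $w_{i,j}$. The claims are determined by two rules:
\begin{itemize}
\item The pair $(j,u)$ is \emph{closed} if the claims of levels at least $u+2$ on $\pi_j$ have total weight at least $\kappa$. Otherwise it is \emph{open}.
\item A job of $\tau_i$ claims level $v_i$. It claims a level $u$ with $v_i<u\le z$ if and only if $(\varphi_{u-1}(i),u-1)$ is closed.
\end{itemize}
The claims of level $u$ depend only on those of higher levels, so they can be computed for $u=z,z-1,\ldots,a$. A job of $\tau_i$ is sent to $\varphi_u(i)$, for the least $u\ge v_i$ such that $(\varphi_u(i),u)$ is open. Such a $u\le z$ exists, because all the pairs of level $z$ are open. Moreover, the job claims this level. We bound $W_d(I,j)$ in three ways.
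\begin{enumerate}
\item In a given slot, let $u\ge a$ be the least level such that $(j,u)$ is open. Jobs are sent to $\pi_j$ only through claims of level at least $u$. Levels $u$ and $u+1$ weigh at most $\kappa$ each, and the higher levels together weigh less than $\kappa$. Hence $W_d(I,j)\le3\kappa N$.

\item By~\eqref{eq:count}, each task has at most $N/K^2+1$ jobs in $I$. At most $K$ levels are used, and each has load at most $\kappa$ on $\pi_j$. Hence $W_d(I,j)\le\kappa(N/K+K)$.

\item We show by downward induction on $u$ that each task claims level $u$ in at most $(N+2^z)2^{-u}$ slots of $I$. For $u=v_i$ this follows from~\eqref{eq:count}. For $u>v_i$, each such slot has claims of levels at least $u+1$ and of total weight at least $\kappa$ on processor $\varphi_{u-1}(i)$. By the induction hypothesis, the claims of these levels on one processor weigh, over the whole of $I$, at most
\[
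\sum_{u'=u+1}^{z}\kappa(N+2^z)2^{-u'}\le\kappa(N+2^z)2^{-u}.
\]
This completes the induction. Hence
\[
W_d(I,j)\le\sum_{u=a}^z\ell_{d,u}(j)(N+2^z)2^{-u}\le Nb_d(j)+\kappa2^K .
\]
\end{enumerate}
We can thus apply~\eqref{eq:account} with $\gamma_d=b_d$ and $e(N)=\kappa\min\{3N,\ N/K+K,\ 2^K\}$. In the sum $\sum_re(2^r)/2^r$, the terms with $r<\log K$ contribute at most $3\kappa\log K$. Those with $\log K\le r<K$ contribute at most $3\kappa$, and those with $r\ge K$ at most $2\kappa$. The congestion of the remaining critical tasks is therefore at most $\kappa(6+3\log K)$.
\end{proof}

\begin{theorem}\label{th:upper}
For every system accepted by the test of Theorem~\ref{th:main}, and in particular for every feasible system, one can build in polynomial time
\begin{enumerate}
\item a predictable online scheduler, in which no job migrates, that meets all deadlines at speed $O(\log\log m)$;
\item a predictable partitioned scheduler that meets all deadlines at speed $O(\log m/\log\log m)$.
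\end{enumerate}
\end{theorem}
\begin{proof}
Lower to $T_i$ every deadline $D_i>T_i$. The tasks so modified have level $1$ and are feasible by Lemma~\ref{lem:long}. By Lemma~\ref{lem:necessary} they have tables of capacity $3/2$, for the same $V$ as the other tasks. The whole system thus has tables of capacity $3$, and Lemma~\ref{lem:round} gives integral tables of capacity $\kappa=9$.

Dispatch the tasks that are not critical by Lemma~\ref{lem:noncritical}. Dispatch the critical ones by Lemma~\ref{lem:online} for the first scheduler, and by Lemma~\ref{lem:partition} for the second. All the jobs that belong to a slot are known when the slot begins, so both dispatches are online. Run the priority rule of Lemma~\ref{lem:run}. As $K=\Theta(\log m)$, the stated speeds suffice when every job has its largest requirement.

The dispatch does not depend on the actual execution requirements. Once it is fixed, each processor runs a work-conserving FJP scheduler on jobs that become ready at the start of their slots. Such a scheduler is predictable~\cite{HL,CG}. On one processor this is immediate: when requirements are lowered, the backlog of work with priority over a given job does not increase at any instant, so the set of instants left to that job can only grow. In particular, deadlines are also met with smaller requirements.
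\end{proof}

Together with Theorem~\ref{th:lower}, this gives the following corollary.

\begin{corollary}
The speed needed to schedule all feasible sporadic systems on $m$ unrelated processors is $\Theta(\log\log m)$ for deterministic online schedulers, whether or not they are required to be predictable. It is $\Theta(\log m/\log\log m)$ for partitioned schedulers.
\end{corollary}

\section{Conclusion}

Up to a constant factor in speed, the feasibility of sporadic tasks on unrelated processors is decided by two linear programs. The same programs yield predictable online and partitioned schedulers whose worst-case speedups have the optimal order of growth. In contrast with identical platforms, the gaps between clairvoyant, online and partitioned scheduling are unbounded.

We have not tried to optimize the constant $40$, and we do not know whether speedup $1+\varepsilon$ is possible in polynomial time. We also leave open whether the least speed at which a \emph{given} system has an online scheduler can be approximated within a constant factor.

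\begin{thebibliography}{99}

\bibitem{Anand}
S.~Anand, K.~Bringmann, T.~Friedrich, N.~Garg, and A.~Kumar.
Minimizing maximum (weighted) flow-time on related and unrelated machines.
\emph{Algorithmica} 77 (2017).

\bibitem{Baruah}
S.~Baruah.
Feasibility analysis of preemptive real-time systems upon heterogeneous multiprocessor platforms.
In \emph{Proc.\ IEEE Real-Time Systems Symposium} (2004).

\bibitem{BM}
V.~Bonifaci and A.~Marchetti-Spaccamela.
Feasibility analysis of sporadic real-time multiprocessor task systems.
\emph{Algorithmica} 63 (2012). arXiv:1004.2033.

\bibitem{BMS}
V.~Bonifaci, A.~Marchetti-Spaccamela, and S.~Stiller.
A constant-approximate feasibility test for multiprocessor real-time scheduling.
\emph{Algorithmica} 62 (2012).

\bibitem{CG}
L.~Cucu-Grosjean and J.~Goossens.
Predictability of fixed-job priority schedulers on heterogeneous multiprocessor real-time systems.
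\emph{Information Processing Letters} 110 (2010). arXiv:0908.3519.

\bibitem{DK}
N.~Devanur and J.~Kulkarni.
A unified rounding algorithm for unrelated machines scheduling problems.
In \emph{Proc.\ ACM Symposium on Parallelism in Algorithms and Architectures} (2018).

\bibitem{ER}
F.~Eisenbrand and T.~Rothvo{\ss}.
EDF-schedulability of synchronous periodic task systems is coNP-hard.
In \emph{Proc.\ ACM-SIAM Symposium on Discrete Algorithms} (2010).

\bibitem{FGB}
N.~Fisher, J.~Goossens, and S.~Baruah.
Optimal online multiprocessor scheduling of sporadic real-time tasks is impossible.
\emph{Real-Time Systems} 45 (2010).

\bibitem{HL}
R.~Ha and J.~W.~S. Liu.
Validating timing constraints in multiprocessor and distributed real-time systems.
In \emph{Proc.\ IEEE International Conference on Distributed Computing Systems} (1994).

\bibitem{Horn}
W.~A. Horn.
Some simple scheduling algorithms.
\emph{Naval Research Logistics Quarterly} 21 (1974).

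\bibitem{Karp}
R.~M. Karp, F.~T. Leighton, R.~L. Rivest, C.~D. Thompson, U.~V. Vazirani, and V.~V. Vazirani.
Global wire routing in two-dimensional arrays.
\emph{Algorithmica} 2 (1987).

\bibitem{LL}
E.~L. Lawler and J.~Labetoulle.
On preemptive scheduling of unrelated parallel processors by linear programming.
\emph{Journal of the ACM} 25 (1978).

\bibitem{LV}
J.-H. Lin and J.~S. Vitter.
$\varepsilon$-approximations with minimum packing constraint violation.
In \emph{Proc.\ ACM Symposium on Theory of Computing} (1992).

\bibitem{MRSW}
A.~Marchetti-Spaccamela, C.~Rutten, S.~van der Ster, and A.~Wiese.
Assigning sporadic tasks to unrelated machines.
\emph{Mathematical Programming} 152 (2015), 247--274.

\bibitem{PSTW}
C.~A. Phillips, C.~Stein, E.~Torng, and J.~Wein.
Optimal time-critical scheduling via resource augmentation.
\emph{Algorithmica} 32 (2002).

\end{thebibliography}

\end{document}
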